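# The Number of Benders Cuts Needed for Linear Programs with Column-Dependent-Rows

Claude

*Autonomous unpublished manuscript*

**Abstract:** Muter et al. (2018) solve linear programs with column-dependent-rows (CDR-problems) by a Benders decomposition whose dual polyhedron grows with every new column. We ask how many cuts the master problem needs in order to deliver the LP bound, as a function of the number $N$ of columns. Our main results concern subproblems that split into independent blocks. Suppose that each block involves at most $r$ columns, and that the master region is a polytope contained in the full-dimensional domain of the subproblem. Then $\lceil (r+2)\ln(1+1/\varepsilon)\rceil$ facet-defining cuts give the bound to within $\varepsilon$ times the range of the objective, whatever $N$ is. The factor $r+2$ cannot be lowered below $r-1$. For the exact bound, we classify the fixed finite families of homogeneous blocks with two or more columns each. With $m$ master rows and polynomially bounded data, the worst case is $\Theta(\min\{N,m\log N\})$ cuts if every block rewards a multiple of the minimum of its columns, and $\Theta(N)$ cuts otherwise. In the first case, admitting only facet-defining cuts leaves this order unchanged for pairs of columns. For triples, it can raise the count from one to $\Omega(N/\log N)$. Our upper bounds show that short certificates exist; they are not iteration bounds.

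**Keywords:** linear programming; column-dependent-rows; Benders decomposition; facet-defining cuts; Carathéodory's theorem; Minkowski sums; quadratic set covering.

---

**1. Introduction.** In a CDR-problem, a set of newly generated columns brings along its own linking constraints and secondary variables (Muter et al., 2013). Muter et al. (2018) move these constraints and variables into a Benders subproblem (Benders, 1962). As columns arrive, the dual polyhedron gains dimensions, and each stored cut is lifted to an extreme point or ray of the enlarged polyhedron. Termination follows because the final polyhedron has finitely many of these.

That finite number can be exponential in the number of columns, which is itself too large for enumeration. Yet the average cut counts that Muter et al. (2018) report for a time-constrained routing problem never exceed 39, and they show no trend between 10,000 and 100,000 columns. This raises the question that we study. How many extreme points and rays does the master problem need, and which feature of the linking constraints decides whether this number grows with the columns?

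Much of the literature on Benders decomposition is concerned with selecting strong cuts, such as Pareto-optimal cuts (Magnanti and Wong, 1981) or facet-defining ones (Conforti and Wolsey, 2019; Brandenberg and Stursberg, 2021). The general bound on the number of cuts that must be kept is $N+1$. It comes from Carathéodory's theorem and also underlies the limited-memory method of Zhou et al. (2018). Approximate versions of that theorem use $O(1/\varepsilon^2)$ vertices under norm bounds, or a number logarithmic in $1/\varepsilon$ for points deep inside the polytope (Barman, 2018; Mirrokni et al., 2017). Closest to our geometric tools is the work of Artstein-Avidan et al. (2024). They prove that every point of a zonotope is the midpoint of a vertex and another point of the zonotope. They iterate such decompositions, and they leave their behavior under general Minkowski addition open.

We make three contributions for subproblems that split into blocks.

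First, we extend the zonotope theorem to sums of polyhedra of bounded dimension. For bounded master regions on which the subproblem is feasible, this yields a dimension-free bound on the number of facet-defining cuts needed for a given accuracy, together with a nearly matching lower bound (Theorem 3.1).

Second, we determine the worst-case order of the number of cuts needed for the exact bound, for every fixed finite family of homogeneous blocks with two or more columns and polynomially bounded data (Theorem 3.2). One coefficient changed from 1 to 2 can take this number from logarithmic to linear.

Third, we show in the same setting that facet-defining cuts have the same worst-case order for pairs of columns, but can be far less economical than ordinary cuts for triples. The result for pairs rests on an exact Carathéodory theorem of logarithmic size for graphical zonotopes.

Section 4 applies the analysis to the two examples of Muter et al. (2018).

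**2. Motivation.** We consider CDR-problems in which each linking constraint belongs to a single minimal variable set:

$$
\begin{array}{llll}
(\mathbf{MP})\quad & \text{minimize} & c^\top y+\sum_{e\in E} d_e^\top x_e, &\\
&\text{subject to} & Ay\ge a, & (\text{rows } J)\\
&& \sum_{e\in E}B_ex_e\ge b, & (\text{rows } M)\\
&& C_ey_e+D_ex_e\ge h_e, & e\in E,\\
&& y\ge 0,\ x\ge 0. &
\end{array}
$$

The columns $y_k$ are indexed by $K$. A *block* $e\in E$ is identified with its minimal variable set $e\subseteq K$, so distinct blocks have distinct sets. Its *arity* is $|e|$, and $y_e=(y_k)_{k\in e}$. It is *homogeneous* if $h_e=0$. The standing assumptions on blocks are listed in Appendix A. We also assume that (**MP**) has a finite optimal value $Z^*$.

For $y\ge0$, let $z(y)$ be the optimal value of the subproblem in $x$. Its dual polyhedron is

$$\Phi=\{(v,w)\ge 0 \mid B_e^\top v+D_e^\top w_e\le d_e,\ e\in E\}.$$

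A *Benders cut* is an inequality

$$z\ \ge\ b^\top v+\sum_{e\in E}(h_e-C_ey_e)^\top w_e$$

for an extreme point $(v,w)$ of $\Phi$, or the same inequality with $0$ in place of $z$ for an extreme ray. These are the optimality and feasibility cuts, respectively. An optimality cut is *facet-defining* if it defines a facet of the epigraph of $z(\cdot)$. When the domain of $z$ is full-dimensional, every nonvertical facet arises in this way.

For a set $\mathcal C$ of Benders cuts, let $Z(\mathcal C)$ be the optimal value of the master problem with all columns and only these cuts. We study

$$\kappa=\min\{|\mathcal C| : Z(\mathcal C)=Z^*\},$$

and its analogue $\kappa_F$, in which only facet-defining cuts are admitted.

When the algorithm of Muter et al. (2018) stops, its lifted cuts form a set with $Z(\mathcal C)=Z^*$; see the proof of their Theorem 3.1. Hence $\kappa$ is a lower bound on the number of cuts that it generates. The same holds for any other pricing, stabilization or lifting rule that keeps the cuts extreme and uses a single variable $z$.

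**3. Proposed Analysis.** After fixing the notation, we treat approximate bounds. We then construct short exact certificates, and we close the section with the lower bounds and the classification.

**3.1 Notation and Preliminaries.** We write $\chi_k$ for a unit vector and $\mathbf 1$ for the all-ones vector. A *type* is a rational triple $(C,D,d)$ describing a homogeneous block of arity $r\ge 2$. Its *reward* is

$$g(y)=\max\{-d^\top x \mid Cy+Dx\ge0,\ x\ge 0\},\qquad y\in\mathbb R^r_+.$$

By Appendix A, $g$ is finite and nonnegative, and it vanishes whenever a coordinate of $y$ is zero. By LP duality,

$$g(y)=\min_{\psi\in L}\psi^\top y,\qquad L=\{C^\top w \mid w \text{ is an extreme point of } \{w\ge0 : D^\top w\le d\}\}.$$

We call the elements of $L$ *loads*. They are nonnegative because $C\ge0$. Thus $g$ is nondecreasing, concave, piecewise linear and positively homogeneous. By separation, any $\psi$ with $\psi^\top y\ge g(y)$ on $\mathbb R^r_+$ dominates a convex combination of loads.

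We disregard types with $g\equiv0$. A type is *balanced* if $g(y)=\pi\min_k y_k$ for some $\pi>0$, and *unbalanced* otherwise. In a balanced type, every load has coordinate sum at least $\pi$. Moreover, each $\pi\chi_k$ is a load, since it is a gradient of $g$.

**Example 3.1** *The rows $x\le y_k$, $k\in e$, with cost $-1$ on $x$, linearize a rewarded product of columns. This type is balanced, and its loads are exactly the unit vectors. The rows $x\le y_k$ and $x\le 2y_l$ give the unbalanced reward $\min\{y_k,2y_l\}$.*

Suppose that $M=\emptyset$ and that every block is a copy of a type. Feasibility cuts are then implied by $y\ge0$. An optimality cut selects one load in each block and reads $z+\psi^\top y\ge0$, where $\psi\in\mathbb R^K$ is the sum of the selected loads. For cuts $\psi^1,\dots,\psi^t$, dualizing the master problem gives

$$Z(\mathcal C)=\max\Big\{a^\top u \ \Big|\ A^\top u+\sum_{i=1}^t\gamma_i\psi^i\le c,\ \ \sum_{i=1}^t\gamma_i=1,\ \ u,\gamma\ge0\Big\}. \tag{1}$$

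A solution of (1) with value $Z^*$ is a *certificate*. The *average load* of a block is the $\gamma$-weighted average of the loads selected in it. The facet-defining cuts describe $z$ completely, so a basic solution of (1) over all of them shows that

$$\kappa\le\kappa_F\le |K|+1. \tag{2}$$

For a finite set $\Gamma$ of types, a *$\Gamma$-instance of size $(N,m)$* has $M=\emptyset$, $|K|\le N$, $|J|\le m$, and blocks copied from $\Gamma$. The entries of $A$, $a$ and $c$ are fractions with a common denominator, and all numerators and this denominator are at most $N^4$ in absolute value. In asymptotic statements, $m\ge1$, $N$ is large, and the constants depend only on $\Gamma$.

**3.2 Approximate Bounds.** In this section the blocks need not be homogeneous. The next lemma would follow at once from Carathéodory's theorem if $v$ were allowed to be any sum of vertices of the summands. We need a vertex of the sum itself, because these vertices correspond to facet-defining cuts. For sums of segments, the lemma is Corollary 1.3 of Artstein-Avidan et al. (2024).

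**Lemma 3.1 (Vertices of Minkowski Sums)** *Let $P=\sum_e P_e$ be a pointed polyhedron, where the finitely many $P_e$ are polyhedra of dimension at most $n$, and $n\ge1$. For every $x\in P$ there are a vertex $v$ of $P$ and a point $x'\in P$ with*

$$x=\tfrac1{n+1}\,v+\tfrac n{n+1}\,x'.$$

Proof. The points with such a representation form a finite union of closed sets. We may therefore assume that $x$ lies in the relative interior of $P$.

Let $\Theta$ be the set of vectors $\theta$ that have a positive inner product with every nonzero recession direction of $P$. It is open, and it is nonempty because $P$ is pointed. Let $\mu_e$ be the Lebesgue measure on $P_e$ within its affine hull. The convex function

$$F(\theta)=\theta^\top x+\sum_e\ln\int \exp(-\theta^\top\xi)\,d\mu_e(\xi)$$

is finite exactly on $\Theta$. Restrict $F$ to the direction space of $P$. It tends to infinity as $\|\theta\|\to\infty$, since $x$ is relatively interior. By Fatou's lemma, it also tends to infinity at the boundary of $\Theta$. Hence it has a minimizer $\theta\in\Theta$. Stationarity gives $x=\sum_e x_e$, where $x_e$ is the mean of the probability measure proportional to $\exp(-\theta^\top\xi)\,d\mu_e(\xi)$. This step is the standard mean-value parametrization of an exponential family (Barndorff-Nielsen, 1978).

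Choose a vertex $v$ of $P$ that minimizes $\theta$. Then $v=\sum_e v_e$, where $v_e$ minimizes $\theta$ over $P_e$. Since $\exp(-\theta^\top \xi)=\int_{\theta^\top\xi}^\infty \exp(-s)\,ds$, the point $x_e$ is an average of the centroids of the nonempty caps $\{\xi\in P_e \mid \theta^\top\xi\le s\}$. Each cap is a polytope of dimension at most $n$ that contains $v_e$.

Minkowski's centroid inequality states that a compact convex set of dimension at most $n$ with centroid $o$ contains $o+(o-\xi)/n$ for each of its points $\xi$ (see Schneider, 2014). Taking $\xi=v_e$, we find that every centroid lies in the closed convex set $\frac1{n+1}v_e+\frac n{n+1}P_e$. So does $x_e$, and summing over $e$ completes the proof. □

**Theorem 3.1 (Approximate Bounds)** *Suppose that $M=\emptyset$, that every block has arity at most $r$, and that the domain of $z$ is full-dimensional. Suppose also that $Y=\{y\ge0\mid Ay\ge a\}$ is a polytope contained in this domain, and let $\bar Z=\max_{y\in Y}\{c^\top y+z(y)\}$.*

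*(i) For every $\varepsilon>0$, some set $\mathcal C$ of at most $\lceil (r+2)\ln(1+1/\varepsilon)\rceil$ facet-defining cuts satisfies*

$$Z(\mathcal C)\ \ge\ Z^*-\varepsilon(\bar Z-Z^*). \tag{3}$$

*(ii) If $r\ge2$ and $1/\varepsilon$ is a multiple of $r-1$, there is such a problem in which every set of Benders cuts satisfying (3) has at least $(r-1)\ln\frac1{2r\varepsilon}$ members.*

Proof. (i) Add a void block for each column that lies in no block. Then $z(y)=\sum_e z_e(y_e)$, where $z_e$ is the optimal value of block $e$. Let $P_e$ be the polyhedron of affine functions of $y_e$ that do not exceed $z_e$ on its domain. Its dimension is at most $r+1$. By LP duality, $P=\sum_eP_e$ consists of all affine minorants of $z$. Since the domain of $z$ is full-dimensional, $P$ is pointed and its vertices are the facet-defining cuts.

An optimal dual solution of (**MP**) provides $\ell^*\in P$ with $c^\top y+\ell^*(y)\ge Z^*$ on $Y$. Apply Lemma 3.1 with $n=r+1$ to $\ell^*$, and then to each successive remainder. After $t$ steps,

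$$\ell^*=\sum_{i=1}^t\gamma_i\ell_i+\delta\ell',\qquad \delta=\Big(1-\frac1{r+2}\Big)^t,\qquad \sum_{i=1}^t\gamma_i=1-\delta,$$

where the $\ell_i$ are vertices of $P$ and $\ell'\le z$. For $y\in Y$ we obtain

$$(1-\delta)\big(c^\top y+\max_i\ell_i(y)\big)\ \ge\ c^\top y+\ell^*(y)-\delta\big(c^\top y+z(y)\big)\ \ge\ Z^*-\delta\bar Z .$$

Thus $Z(\mathcal C)\ge Z^*-\frac{\delta}{1-\delta}(\bar Z-Z^*)$. The stated number of steps gives $\delta/(1-\delta)\le\varepsilon$.

(ii) For each $s\in\{0,\varepsilon,2\varepsilon,\dots,1/(r-1)\}$, take the balanced block of Example 3.1 on $r$ columns of its own, with costs $s,\dots,s,1-(r-1)s$. The only master row is $-\mathbf 1^\top y\ge-1$. Then $Z^*=0$ and $\bar Z\le1$. If (3) holds, then (1) has a solution in which the average load on every column exceeds its cost by at most $\varepsilon$.

Order the weights as $\gamma_1\ge\dots\ge\gamma_t$ and put $R_i=\gamma_i+\dots+\gamma_t$. We claim that

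$$R_{i+1}\ge(r-1)(\gamma_i-2\varepsilon)-\varepsilon .$$

This is trivial if $\gamma_i\le\varepsilon$. Otherwise, let $s$ be the largest grid value with $s+\varepsilon<\gamma_i$. In block $s$, the cuts $1,\dots,i$ must all load the last column, so $R_{i+1}\ge(r-1)s-\varepsilon$. If $s=1/(r-1)$, this would give $\gamma_i\le\varepsilon$. Hence $s+\varepsilon$ is also a grid value, so $s\ge\gamma_i-2\varepsilon$, and the claim follows.

Substituting $\gamma_i=R_i-R_{i+1}$ yields $R_{i+1}\ge(1-1/r)R_i-2\varepsilon$. Since $R_1=1$ and $R_{t+1}=0$, we have $(1-1/r)^t\le2r\varepsilon$. The bound follows from $\ln\frac r{r-1}\le\frac1{r-1}$. □

We next account for the rows $M$. Let $v^*$ be their multipliers in an optimal dual solution, and let (**MP**$^*$) be the Lagrangian relaxation of these rows at $v^*$. It has optimal value $Z^*$, and its subproblem value is at most $z$.

**Lemma 3.2 (Side Constraints)** *Every optimality cut of* (**MP**$^*$) *is implied by at most $|M|+1$ Benders cuts of* (**MP**).

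Proof. The cut comes from an extreme point $w$ of $\{w\mid (v^*,w)\in\Phi\}$. Let $\Phi'$ be the face of $\Phi$ that contains $(v^*,w)$ in its relative interior. No nonzero direction of $\Phi'$ has a zero $v$-part, since $w$ would then not be extreme. Hence $\dim\Phi'\le|M|$. By Carathéodory's theorem, $(v^*,w)$ is a convex combination of extreme points plus a conic combination of extreme rays, with at most $|M|+1$ terms in total. □

Consequently, Theorem 3.1(i) extends to $M\ne\emptyset$ with $|M|+1$ times as many cuts, which need not be facet-defining.

**3.3 Short Exact Certificates.** Iterating Lemma 3.1 always leaves a remainder. For zonotopes of graphs, the remainder can be removed at logarithmic cost.

**Lemma 3.3 (Graphical Zonotopes)** *Let $G$ be a simple graph on at most $N$ nodes. Give each edge $e=\{k,l\}$ one vector $\zeta_e=\pi_e(\chi_k\pm\chi_l)$, with $\pi_e\in\{1,\dots,F\}$, and let $P=\sum_e[-\zeta_e,\zeta_e]$. If $x\in P$ and $qx$ is integral for a positive integer $q$, then $x$ is a convex combination of $O(\log(qN)+F)$ vertices of $P$.*

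Proof. See Appendix B. □

**Lemma 3.4 (Balanced Types)** *If all types in $\Gamma$ are balanced, then every $\Gamma$-instance of size $(N,m)$ has $\kappa=O(m\log N)$. If, in addition, all types have arity two, then $\kappa_F=O(m\log N)$.*

Proof. By (2), we may assume $m\le N$. Let $r$ be the largest arity and put $P=\sum_e\pi_e\operatorname{conv}\{\chi_k\mid k\in e\}$. Then $z(y)=-\min_{\psi\in P}\psi^\top y$. Therefore, $Z^*$ is the maximum of $a^\top u$ over those $u\ge0$ for which $c-A^\top u$ dominates a point of $P$.

This condition is a transportation problem with supplies $\pi_e$ and capacities $(c-A^\top u)_k$, as in the selection problem of Rhys (1970). It is feasible if and only if

$$\sum_{e\subseteq S}\pi_e\ \le\ \sum_{k\in S}(c-A^\top u)_k,\qquad S\subseteq K .$$

There are at most $N^r$ blocks. After clearing denominators, these inequalities thus have integer coefficients of size $N^{O(1)}$. By Cramer's rule, an optimal vertex $u$ has a common denominator $N^{O(m)}$. By the integrality of transportation polytopes, there are then an integer $q=N^{O(m)}$ and integers $n_{ek}\ge0$ such that

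$$\sum_{k\in e}n_{ek}=q\quad(e\in E),\qquad \psi^*:=\sum_{e}\sum_{k\in e}\frac{n_{ek}}q\,\pi_e\chi_k\ \le\ c-A^\top u .$$

It remains to write $\psi^*$ as a convex combination of few cuts. Suppose that the numbers $n_{ek}$ sum to $q'$ in every block, starting with $q'=q$. In each block, choose a member $k$ with $n_{ek}\ge\lceil q'/r\rceil$. The corresponding loads $\pi_e\chi_k$ form a Benders cut. Give it weight $\lceil q'/r\rceil/q$, and subtract $\lceil q'/r\rceil$ from the chosen numbers. Each step multiplies $q'$ by at most $1-1/r$, so at most $1+r\ln q$ cuts are used.

If $r=2$, then $P$ is, up to a translation and a constant scaling, a zonotope as in Lemma 3.3 with $F=O(1)$. Hence $\psi^*$ is a convex combination of $O(m\log N)$ vertices of $P$. Each vertex is the unique minimizer of $\psi^\top y$ over $P$ for an open set of vectors $y$. Since $\mathbf 1^\top\psi$ is constant on $P$, we can add a multiple of $\mathbf 1$ to make these vectors positive. Every vertex therefore gives a facet-defining cut. □

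**3.4 Lower Bounds and Classification.** We give three constructions. Each uses a single type, and each forces the average loads of a certificate to take prescribed values.

**Lemma 3.5 (Tightness for Balanced Types)** *If $\Gamma$ contains a balanced type, then some $\Gamma$-instance of size $(N,m)$ has $\kappa=\Omega(\min\{N,m\log N\})$.*

Proof. Let the type have arity $r$ and reward $\pi\min_ky_k$. Put

$$m'=\min\{m,\lfloor N/(4r\log_2N)\rfloor\},\qquad q=N^{m'},\qquad n=\lceil\log_2q\rceil .$$

We use $m'$ rows with $a=\mathbf 1$ and describe the columns by their constraints in (1). First, $m'$ columns outside all blocks impose $Nu_1\le1$ and $Nu_j\le u_{j-1}$ for $j\ge2$. Next, take $n$ disjoint blocks, and choose digits $\omega_{ej}\in\{0,\dots,N-1\}$ for each block $e$. The columns of $e$ require its average load to be at most

$$\Big(\pi\sum_j\omega_{ej}u_j,\ \ \pi-\pi\sum_j\omega_{ej}u_j,\ \ 0,\dots,0\Big).$$

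There are $m'+rn\le N$ columns in all.

The point $u_j=N^{-j}$ is dual feasible, and it is the unique maximizer of $\mathbf 1^\top u$. Loads have coordinate sum at least $\pi$. In every certificate, the first coordinate of the average load of $e$ therefore equals $\pi f_e$, where $f_e=\sum_j\omega_{ej}N^{-j}$. As the digits vary, $(\pi f_e)_e$ ranges over a grid with $q$ values in each of $n$ coordinates.

Let $V$ be the finite set of first coordinates of loads, and suppose that $t$ cuts suffice for all $q^n$ instances. Then every grid point lies in the column space of one of the $|V|^{nt}$ matrices in $V^{n\times t}$. A subspace of dimension at most $t$ contains at most $q^t$ grid points, because its points are determined by at most $t$ coordinates. Thus $q^{n-t}\le|V|^{nt}$. Either $t>n/2$, or $t\ge\frac12\log q/\log|V|$. In both cases $t=\Omega(m'\log N)$. □

**Lemma 3.6 (The Cost of Facets)** *Suppose that $\Gamma$ contains a balanced type of arity $r\ge3$. Some $\Gamma$-instance of size $(N,1)$ has $\kappa=1$, while $\kappa_F=\Omega(N/\log N)$ if $r=3$, and $\kappa_F=\Omega(N)$ if $r\ge4$.*

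Proof. Take $n=\lfloor N/3\rfloor$ *filler* columns of cost zero. Let $\mathcal P$ consist of the primes up to $n$ if $r=3$, and of the first $n$ primes if $r\ge4$. For large $N$, every $p\in\mathcal P$ is at most $\binom n{r-2}$.

For each $p\in\mathcal P$, add columns $k_p$ and $l_p$ with costs $\pi$ and $(p-1)\pi$. Add also $p$ blocks, each consisting of $k_p$, $l_p$ and a different set of $r-2$ fillers. The only row is $-\mathbf 1^\top y\ge-1$.

Consider the cut in which one of the $p$ blocks loads $k_p$ and the others load $l_p$, for every $p$. It has $\psi=c$. Since $y=0$ is feasible, we have $Z^*=0$ and $\kappa=1$.

Now take a certificate with $t$ facet-defining cuts of positive weight. It has $u=0$, so none of these cuts loads a filler. A facet-defining cut agrees with $z$ near some positive point with distinct coordinates, and it loads the smallest member of each block at that point. It follows that each cut puts the entire load $p\pi$ on $k_p$ or the entire load on $l_p$. The costs then force the cuts that load $k_p$ to have total weight exactly $1/p$.

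The numbers $\sum_p\lambda_p/p$, with integers $0\le\lambda_p<p$, are pairwise distinct by the Chinese remainder theorem. Each of them equals $\sum_{i=1}^t\nu_i\gamma_i$ for some integers $0\le\nu_i\le\sum_pp$. Hence

$$\Big(1+\sum_{p\in\mathcal P}p\Big)^t\ \ge\ \prod_{p\in\mathcal P}p .$$

The sum is $N^{O(1)}$. The product is $2^{\Omega(N)}$ for $r=3$ by Chebyshev's estimate, and it is at least $n!$ for $r\ge4$. □

**Lemma 3.7 (Unbalanced Types)** *If $\Gamma$ contains an unbalanced type, then some $\Gamma$-instance of size $(N,1)$ has $\kappa=\Omega(N)$.*

Proof. Let $g$ be the reward of this type and $r$ its arity. We first extract a breakpoint at a ratio greater than one.

The pointed cone $\{(y,\tau)\mid y\ge0,\ \tau\le g(y)\}$ is generated by $(0,-1)$ and finitely many extreme rays $(s,g(s))$. Suppose that every such $s$ is a multiple of $\mathbf 1$ or has a zero coordinate. Then $g(s)=g(\mathbf 1)\min_ks_k$ on these rays, and superadditivity of the minimum gives $g(y)\le g(\mathbf 1)\min_ky_k$ everywhere. Monotonicity gives the reverse inequality, so $g$ is balanced or zero, a contradiction.

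Hence some extreme ray has $s>0$ and, after renumbering, $s_1>s_2$. Exposing this ray gives a rational vector $\ell\ge0$ with $\ell^\top y\ge g(y)$ on $\mathbb R^r_+$, where equality holds exactly on the ray of $s$. Define

$$\hat g(y_1,y_2)=\max_{y_3,\dots,y_r\ge0}\Big\{g(y)-\sum_{k\ge3}\ell_ky_k\Big\}.$$

This function is finite, concave, piecewise linear and positively homogeneous. It is at most $\ell_1y_1+\ell_2y_2$, with equality exactly on the ray of $(s_1,s_2)$. So $\hat g(\cdot,1)$ has a breakpoint at $s_1/s_2>1$. Its final slope is $\hat g(1,0)=0$.

Let $\rho>1$ be its largest breakpoint, let $\eta>0$ be the slope just to the left of $\rho$, and let $\beta=\hat g(\rho,1)$. Every $\mu\in[0,\eta]$ is a supergradient at $\rho$. By homogeneity,

$$g(y)\ \le\ \mu y_1+(\beta-\rho\mu)y_2+\sum_{k\ge3}\ell_ky_k,\qquad y\ge0,\quad 0\le\mu\le\eta. \tag{4}$$

We now build a chain of $n=\lfloor N/r\rfloor$ columns with costs $0,\beta,\dots,\beta,\beta-\rho\eta$. For $j<n$, block $j$ has columns $j$ and $j+1$ in its first two positions. Its other positions hold private columns with costs $\ell_3,\dots,\ell_r$. The only row is $-y_1\ge-1$, so (1) minimizes $u$.

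In any solution of (1), let $\mu_j$ and $\nu_j$ be the first two coordinates of the average load of block $j$. Its other coordinates are at most $\ell_3,\dots,\ell_r$. Hence $\hat g(y_1,y_2)\le\mu_jy_1+\nu_jy_2$, and evaluating at $(\rho,1)$ gives $\nu_j\ge\beta-\rho\mu_j$. The constraints of the chain columns now imply

$$\mu_1\le u,\qquad \mu_{j+1}\le\rho\mu_j\quad(1\le j\le n-2),\qquad \mu_{n-1}\ge\eta. \tag{5}$$

Thus $u\ge\eta\rho^{2-n}$. This value is attained when all cuts are present. Indeed, the coefficient vector in (4) with $\mu=\eta\rho^{j+1-n}$ dominates a convex combination of loads for block $j$, and these choices satisfy all constraints of (1). In every certificate, therefore, (5) holds with equality and $\mu_j=\eta\rho^{j+1-n}$.

The nonzero first coordinates of loads lie in a fixed interval $[\alpha_1,\alpha_2]$ with $\alpha_1>0$. Let $S_j$ be the set of cuts whose load in block $j$ has a nonzero first coordinate, and write $\gamma(S)$ for the total weight of a set $S$. Then

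$$\gamma(S_j)\ge\frac{\mu_j}{\alpha_2},\qquad \gamma(S_1\cup\dots\cup S_j)\le\frac{\rho}{\rho-1}\cdot\frac{\mu_j}{\alpha_1}.$$

Fix an integer $\sigma$ with $\rho^\sigma>\rho\alpha_2/((\rho-1)\alpha_1)$. The set $S_{j+\sigma}$ is heavier than $S_1\cup\dots\cup S_j$, so it contains a cut outside this union. The certificate thus has at least $(n-1)/\sigma$ cuts. □

We can now state the classification.

**Theorem 3.2 (Exact Bounds)** *Let $\Gamma$ be a fixed nonempty finite set of types with largest arity $r$. The largest values of $\kappa$ and $\kappa_F$ over the $\Gamma$-instances of size $(N,m)$ are as follows.*

| Types in $\Gamma$ | $\kappa$ | $\kappa_F$ |
|---|---|---|
| all balanced, $r=2$ | $\Theta(\min\{N,m\log N\})$ | $\Theta(\min\{N,m\log N\})$ |
| all balanced, $r=3$ | $\Theta(\min\{N,m\log N\})$ | $\Omega(N/\log N)$ and $O(N)$ |
| all balanced, $r\ge4$ | $\Theta(\min\{N,m\log N\})$ | $\Theta(N)$ |
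| some unbalanced | $\Theta(N)$ | $\Theta(N)$ |

*In the second and third rows, the lower bounds on $\kappa_F$ hold on instances with one master row and $\kappa=1$.*

Proof. The upper bounds are (2) and Lemma 3.4. The lower bounds follow from Lemmas 3.5–3.7 and $\kappa\le\kappa_F$. □

**4. Time-Constrained Routing and Quadratic Set Covering Problems.** We return to the two examples of Muter et al. (2018). Neither is a $\Gamma$-instance, but the same tools apply.

**4.1 Time-Constrained Routing.** Here $K$ is a set of tours and $M$ is a set of days. Each tour forms a homogeneous block of arity one, which distributes $y_k$ over the nonempty set of days on which the tour is available. The rows $M$ allow at most one tour per day, and the $x$-variables have no cost.

**Proposition 4.1** *At most $|M|$ feasibility cuts give the LP bound of the time-constrained routing problem, for any number of tours.*

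Proof. The value of each block of (**MP**$^*$) is linear in $y_k\ge0$, so one optimality cut describes the subproblem of (**MP**$^*$) exactly. The linking rows are equations, but the proof of Lemma 3.2 only requires $\Phi$ to be pointed, which it is. Here $\Phi$ is a cone. A point in a face of dimension at most $|M|$ is therefore a conic combination of at most $|M|$ extreme rays. □

This is consistent with the reported cut counts, which grow with the number of days but not with the number of tours.

**4.2 Quadratic Set Covering.** The LP relaxation minimizes $\sum_kf_{kk}y_k+\sum_{k<l}2f_{kl}x_{kl}$ subject to $Ay\ge\mathbf 1$, where $A$ is binary, and

$$\max\{0,\,y_k+y_l-1\}\ \le\ x_{kl}\ \le\ \min\{y_k,y_l\},\qquad k<l .$$

Let $N=|K|\ge2$. These rows imply $y\le\mathbf 1$. We keep those bounds in the master problem, which makes feasibility cuts redundant. By Theorem 3.1, $\lceil4\ln(1+1/\varepsilon)\rceil$ facet-defining cuts satisfy (3) for arbitrary costs.

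**Proposition 4.2** *Suppose that the costs are integers, with $|f_{kk}|\le N^4$ and $|f_{kl}|\le F$ for $k\ne l$, and that $J\neq\emptyset$. Then $\kappa_F=O(|J|\log N+F)$.*

Proof. The bound (2) still holds, so we may assume $F\le N$ and $|J|\le N$. On the unit cube,

$$z(y)=\ell_0(y)+\max_{\xi\in P}\ \xi^\top\big(y-\tfrac12\mathbf 1\big).$$

Here $\ell_0$ is affine with integer coefficients, and $P$ is the zonotope of Lemma 3.3 with generators $|f_{kl}|(\chi_k-\chi_l)$ for $f_{kl}<0$ and $f_{kl}(\chi_k+\chi_l)$ for $f_{kl}>0$. Every vertex of $P$ gives a facet-defining cut, since $\frac12\mathbf 1$ is interior to the cube.

We use the half-integrality familiar from roof duality (Hammer et al., 1984). A nonsingular system of equations of the forms $\pm y_k=b$ and $\pm y_k\pm y_l=b$, with integer right-hand sides, has a half-integral solution. Thus its matrix has a half-integral inverse.

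Dualize the covering rows with multipliers $u\ge0$. The inner minimum over the cube is attained at a vertex of a linearity region of $z$, and such vertices are half-integral. The Lagrangian function is therefore a minimum of affine functions of $u$ with half-integral coefficients of size $N^{O(1)}$. It has a maximizer with common denominator $q=N^{O(|J|)}$.

Fix this $u$. The dual of the inner problem has one multiplier in $[-|f_{kl}|,|f_{kl}|]$ for each vector $\chi_k\pm\chi_l$, and one multiplier for each bound. Its basis matrices are transposes of matrices of the above kind. Hence it has an optimal solution whose point $\xi\in P$ has denominator $2q$. The single inequality $z\ge\ell_0(y)+\xi^\top(y-\frac12\mathbf 1)$ gives the bound $Z^*$. By Lemma 3.3, it is a convex combination of $O(|J|\log N+F)$ facet-defining cuts. □

The next example shows that the logarithm is necessary. It also shows that proving the bound can take far fewer cuts than finding the solution.

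**Example 4.1** *Let one item be covered by all $N$ columns. Set $f_{k,k+1}=-1$ and all other interaction costs to zero. Set $f_{NN}=1$ and $f_{kk}=2$ for $k<N$. After eliminating $x$, the objective is $y_1+\sum_k|y_k-y_{k+1}|$, which is at least $\max_ky_k$. The unique optimal solution is thus $y=\frac1N\mathbf 1$.*

*Every optimality cut assigns the load 2 of each pair $\{k,k+1\}$ to one of its members. By complementary slackness, the average load of this pair on column $k$ is $2-k/N$ in every certificate. These are $N-1$ distinct values, so $2^\kappa\ge N-1$. Together with Proposition 4.2, this shows that $\kappa$ and $\kappa_F$ are $\Theta(\log N)$.*

*However, $y=\frac1N\mathbf 1$ is part of a basic solution $(y,z)$ of a master problem only if at least $N$ cuts are tight. The algorithm of Muter et al. (2018) ends at an optimal basic solution, so it generates at least $N$ cuts.*

**5. Conclusions.** For the CDR-problems considered here, the growth of the dual polyhedron does not by itself force the number of cuts to grow. Under the assumptions of Theorem 3.1, the number needed for a given accuracy is bounded in terms of the arity alone. For the exact bound with homogeneous blocks, the deciding feature is whether the blocks compare their columns in the ratio one to one. Facet-defining cuts, although individually strong, can be much less economical than ordinary cuts once three columns interact.

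Three questions remain. A logarithmic factor separates our bounds on $\kappa_F$ for balanced triples. The classification does not cover general nonhomogeneous blocks. Finally, our short certificates are built from an optimal dual solution, and we do not know whether a cut generation scheme can find them directly. Example 4.1 shows that such a scheme could not rely on reaching an optimal basic solution of the master problem.

**Appendix A.** We use the assumptions of Muter et al. (2013) in the following block form.

Assumption A.1 *The variables $x_e$ appear in no linking constraints other than those of block $e$.*

Assumption A.2 *In a homogeneous block of arity at least two, $x_e=0$ is feasible whenever $y_e\ge0$ has a zero coordinate. Taking unit vectors for $y_e$ gives $C_e\ge0$.*

Assumption A.3 *For each $k\in e$, block $e$ has a row $\alpha y_k-\omega^\top x_e\ge0$ with $\alpha>0$ and all entries of $\omega$ positive. Hence $x_e$ is bounded for fixed $y_e$, and it is zero if some member of $e$ is zero.*

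**Appendix B.** We prove Lemma 3.3. The plan is to approximate $x$ by repeated halving, and to cancel the remaining error with vertices of faces that are parallelotopes.

Proof. Every face of $P$ is an integer translate of the zonotope of a subgraph. We may thus assume that $x$ lies in the relative interior of $P$ and that $G$ has an edge. Put $H=FN^2$ and $\Pi=\operatorname{lcm}(1,\dots,F)$, so that $\log\Pi=O(F)$. Every point of $P$ has $\ell_1$-norm at most $H$.

*Step 1: the depth of $x$.* The generators parallel to a facet of $P$ span a hyperplane of the linear span of $P$. Their orthogonal complement is defined by equations $\theta_k=\pm\theta_l$, so it has a basis of vectors in $\{0,\pm1\}^N$. One of these is not orthogonal to $P$. Up to sign, this vector $\theta$ exposes the facet. The maximum of $\theta$ over $P$ is an integer of size at most $H$, and $\theta^\top x$ falls short of it by at least $1/q$. Therefore

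$$x\in\Big(1-\frac1{qH}\Big)P. \tag{6}$$

*Step 2: a basis of generators.* Take a depth-first search tree in each component of $G$. If its generators do not span all generators of the component, add one edge whose generator lies outside their span. Call the resulting edge set $T$. We claim that every integer point $\xi\in P$ can be written as

$$\xi=\sum_{e\in T}\mu_e\zeta_e,\qquad |\mu_e|\le H,\qquad 2\Pi\mu_e\in\mathbb Z. \tag{7}$$

Work in one component, and change the signs of coordinates so that all tree generators are multiples of vectors $\chi_k-\chi_l$. The extra generator, if present, is then a multiple of some $\chi_k+\chi_l$. The coefficient of this last vector is half the coordinate sum of $\xi$ on the component. What remains is half-integral, sums to zero, and has $\ell_1$-norm at most $2H$. Its coefficients on the vectors $\chi_k-\chi_l$ are sums over subtrees, so they are half-integers of size at most $H$. Dividing by $\pi_e$ gives (7).

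*Step 3: representing the error.* Split $T$ into three sets $T_1,T_2,T_3$: the tree edges whose upper end has even depth, the other tree edges, and the extra edges. Each $T_i$ is a union of node-disjoint stars. These stars are induced subgraphs of $G$, because children of the same node in a depth-first search tree are not adjacent.

Fix $i$. Choose $\theta$ so that $|\theta_k|$ is positive and constant on each star, and takes different values on different stars and on all remaining nodes. Choose the signs so that $\theta$ is orthogonal to the generators of $T_i$. Since $G$ is simple and the stars are induced, $\theta$ is orthogonal to no other generator. It therefore exposes a parallelotope $o_i+\sum_{e\in T_i}[-\zeta_e,\zeta_e]$.

By central symmetry, all points $\pm o_i+\sum_{e\in T_i}\pm\zeta_e$ are vertices of $P$. Hence $\sum_{e\in T_i}\sigma_e\zeta_e$ is the midpoint of two vertices, for every $\sigma\in\{0,\pm1\}^{T_i}$.

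Choose an integer $\lambda$ with $2\Pi H<2^\lambda\le4\Pi H$, and expand the integers $2\Pi|\mu_e|$ of (7) in binary. This writes $\xi$ as a combination of $3\lambda$ such midpoints, with weights $2^j/(2\Pi)$ for $0\le j<\lambda$ in each of the three sets. The total weight is less than $R:=6H$. Put the missing weight on the origin, which is the midpoint of two opposite vertices. Thus every integer point of $P$ is a nonnegative combination of at most $6\lambda+2$ vertices with total weight exactly $R$.

*Step 4: halving.* Let $Q=qHR$. By (6), the integer vector $Qx$ lies in $(Q-R)P$, and hence in $(Q-R+1)P$.

Suppose that an integer vector $\xi$ lies in $Q'P$ for an integer $Q'\ge2$. Lemma 3.1 with $n=1$ gives a vertex $v$ with $\xi-\frac{Q'}2v\in\frac{Q'}2P$. By convexity, the integer vector $\xi-\lfloor Q'/2\rfloor v$ lies in $\lceil Q'/2\rceil P$.

Start from $\xi=Qx$ and $Q'=Q-R+1$, and repeat this step until $Q'=1$. We subtract at most $\lceil\log_2Q\rceil$ vertices of total weight $Q-R$, and we are left with an integer point of $P$. Step 3 represents this point with total weight $R$. Dividing by $Q$ expresses $x$ as a convex combination of at most $\lceil\log_2Q\rceil+6\lambda+2=O(\log(qN)+F)$ vertices. □
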